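# Optimal Surrogate Regret of Efficient Online Classification for Every Power of the Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient linear classifiers are analyzed through surrogate regret, the excess of their mistakes over the surrogate loss of the best linear predictor. The usual surrogates grow at least linearly with the size of an error, so a few outliers can make the guarantee vacuous. Bounded losses avoid this problem but are intractable, and the range in between has not been understood. Under average-case hardness assumptions, we determine the optimal exponent of the horizon $T$ for polynomial-time learners competing with the $q$-th power of the hinge loss. The result covers every $q>0$, every fixed number of classes, and both full and bandit feedback. With full feedback, regret is independent of $T$ for $q\ge1$. For every $q<1$, no efficient learner beats random guessing by a constant, even when the best predictor has arbitrarily small average loss. This lower bound allows improper learners and is unconditional for statistical query algorithms. With bandit feedback and $q\ge1$, the rate $\sqrt T$ is optimal as soon as there are three classes.

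## 1. Introduction

A classifier is judged by its mistakes, but it is usually trained and analyzed with a convex loss. The two criteria can differ greatly. A mislabeled medical record far from the decision boundary causes one mistake, yet it may contribute more hinge loss than thousands of ordinary records. This weakness of convex losses (Long & Servedio, 2010) motivates surrogates that grow more slowly.

The powers of the hinge loss give a natural scale for such surrogates. For $q\ge1$ they are convex and admit Perceptron-type mistake bounds (Beygelzimer et al., 2017). As $q\to0$ they approach the margin error, for which learning is hard (Daniely, 2016). To our knowledge, it was not known for any $q\in(0,1)$ whether an efficient learner can compete with the $q$-th power. Nonconvexity does not decide the question, because the learner only has to predict labels. It need not minimize the loss or use a linear predictor.

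The convex range has its own open question. With bandit feedback, the learner is told only whether its prediction was correct (Kakade et al., 2008). Efficient algorithms attain surrogate regret of order $\sqrt T$, up to logarithms (Beygelzimer et al., 2017; Foster et al., 2018; van der Hoeven, 2020), while full feedback permits regret independent of $T$. Van der Hoeven et al. (2021) prove a $\sqrt T$ lower bound for a different feedback graph and ask whether the bandit rate is tight. Shibukawa et al. (2025) raise the same question.

We answer both questions for polynomial-time learners. Our contributions are as follows. (1) For every $q<1$, we construct an odd polynomial that is close to the constant $1$ in $L^q$ under a distribution whose order of independence is an arbitrarily large multiple of the degree. (2) We deduce that no loss with growth exponent below $1$ admits efficient weak learning. This holds unconditionally for statistical query algorithms, and for all polynomial-time algorithms under a planted constraint satisfaction assumption. For $q<1/2$, hardness of learning parity with noise (LPN) suffices. (3) Under LPN, we prove a $\sqrt T$ lower bound for bandit feedback with three classes, covering the logistic loss and every power of the hinge loss. (4) We match these bounds with a variant of a known algorithm.

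Section 2 reviews the setting and related work. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Preliminary

This section introduces surrogate regret, earlier lower bounds, and our assumptions.

### 2.1 Online Classification and Surrogate Regret

Fix the number of classes $K\ge2$. A learner is given a dimension $d$, a norm bound $B\ge1$ and a horizon $T$. In round $t$ it sees $X_t$ in the Euclidean unit ball of $\mathbb R^d$ and predicts $A_t\in[K]$. It then observes $Y_t$ (*full feedback*) or $\mathbb 1\{A_t=Y_t\}$ (*bandit feedback*). The two are equivalent when $K=2$. The examples are chosen before play begins. A randomized learner is *efficient* if its running time is polynomial in $d,B,T$ and the bit length of its inputs.

For scores $s\in\mathbb R^K$, define the margin and the power hinge loss by
$$\mu(s,y)=s_y-\max_{j\ne y}s_j,\qquad \ell_q(s,y)=\bigl(1-\mu(s,y)\bigr)_+^q .$$
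The surrogate regret for a loss $\ell$ is
$$\mathrm{Reg}_\ell(T)=\mathbb E\sum_{t=1}^T\mathbb 1\{A_t\ne Y_t\}-\inf_{\|U\|_F\le B}\sum_{t=1}^T\ell(UX_t,Y_t).$$
The *efficient regret exponent* is the infimum of all $a\ge0$ such that some efficient learner guarantees $\mathrm{Reg}_\ell(T)\le\mathrm{poly}(d,B)\,T^a$ on every sequence.

Our lower bounds cover a wider family of losses. A nonnegative loss $\ell$ has *growth at most $q$* if, for some constant $C$ and with $\mu=\mu(s,y)$,
$$\ell(s,y)\le Ce^{-\mu}\quad\text{when }\mu\ge0,\qquad \ell(s,y)\le C(1+|\mu|)^q\quad\text{when }\mu<0. \tag{1}$$
Every constant multiple of $\ell_q$ qualifies, and the logistic loss has growth at most $1$. A distribution of examples in dimension $d$ is *$\varepsilon$-fit* if $\mathbb E\,\ell(UX,Y)\le\varepsilon$ for some $U$ with $\|U\|_F\le d$.

### 2.2 Lower Bounds for Linear Classification

Several lower bounds restrict the learning method. Ben-David et al. (2012) show that the hinge loss is essentially optimal among convex surrogates, and Daniely et al. (2014) treat kernel methods. Exact $L_q$ minimization is NP-hard for $q<1$ (Ge et al., 2011), but this does not rule out improper prediction.

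Hardness of improper learning is known for bounded losses (Shalev-Shwartz et al., 2011; Daniely, 2016; Diakonikolas & Kane, 2022; Diakonikolas et al., 2022). Daniely (2016) is the closest to our work. He decodes a hidden label by a polynomial whose degree is much smaller than the order of the hidden parity, and he makes this polynomial linear through a feature map. We follow that framework. The new difficulty is that we must control how large the polynomial is when it errs, in addition to how often it errs.

For bandit feedback, Beygelzimer et al. (2019) prove a mistake lower bound for algorithms that ignore the rounds with a wrong prediction. Mousavi-Hosseini & Erdogdu (2026) obtain small mistake bounds on separable data using a uniform behavior policy. In our protocol every pulled arm counts as a prediction, and the learner may use all its feedback.

### 2.3 Computational Assumptions

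The *advantage* of a test is the difference between its acceptance probabilities in the planted and null cases.

A distribution $Q$ on $\{\pm1\}^k$ is *$M$-wise uniform* if every set of at most $M$ coordinates is uniform. A *clause* on $N$ variables is a pair $(I,\xi)$, where $I$ is a uniformly random tuple of $k$ distinct indices and $\xi\in\{\pm1\}^k$. In the null case, $\xi$ is uniform. In the planted case, a secret $\sigma\in\{\pm1\}^N$ is drawn uniformly once, and given $I$ the coordinatewise product $\xi\circ\sigma_I$ has law $Q$.

**Assumption 2.1 (noisy planted constraint satisfaction).** There is a constant $\theta>0$ with the following property. For every fixed $k$, $M$ and $M$-wise uniform $Q$ of full support, no randomized polynomial-time test with $N^{\theta M}$ independent clauses has advantage at least $1/3$ for all large $N$.

This is the planted model of Feldman et al. (2018), in which efficient tests are conjectured to need roughly $N^{(M+1)/2}$ clauses or more. Their statistical query bounds and the sum-of-squares bounds of Kothari et al. (2017) support the conjecture. Full support supplies the noise that prevents Gaussian elimination.

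For $S\subseteq[n]$, let $\chi_S(a)=\prod_{i\in S}a_i$. An LPN sample is $(a,b)$, where $a\in\{\pm1\}^n$ is uniform and $b$ is $\chi_S(a)$ flipped with probability $\tau$. The secret $S$ is drawn uniformly once. In the null case, $b$ is an independent uniform sign.

**Assumption 2.2 (LPN with exponent $\beta<1$).** For some constant $\tau\in(0,1/2)$, no randomized test running in time $2^{n^\beta}$ has advantage at least $1/10$ for all large $n$.

The best known algorithms take time $2^{O(n/\log n)}$ (Blum et al., 2003), which is consistent with every $\beta<1$.

Finally, a *statistical query* of tolerance $\tau'$ specifies a $[-1,1]$-valued function of $(X,Y)$ and receives its mean up to an arbitrary error of at most $\tau'$ (Kearns, 1998).

## 3. Towards the Optimal Regret Exponent

We proceed in three steps: (1) an algorithm for $q\ge1$, (2) a lower bound for $q<1$, and (3) a lower bound for bandit feedback.

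### 3.1 The Convex Powers

Algorithm 1 is a thresholded variant of Gaptron (van der Hoeven, 2020). We include it to have one upper bound for all $q\ge1$. It uses the importance-weighted label indicator
$$\Delta_{t,j}=\frac{\mathbb 1\{A_t=j\}\,\mathbb 1\{A_t=Y_t\}}{\pi_t(j)},$$
whose mean over $A_t\sim\pi_t$ is $\mathbb 1\{Y_t=j\}$ (Kakade et al., 2008; Wang & Qiao, 2024, Proposition 3.1).

> **Algorithm 1: Thresholded Gaptron**
>
> **Require:** $W_1=0$, $h=1/(2qK)$, $\rho=\min\{1,qKB/\sqrt T\}$, $\eta=h\rho/K$.
>
> For $t=1,\dots,T$:
> 1. Compute $s=W_tX_t$ and a class $\hat y$ with the largest score.
> 2. If $\mu(s,\hat y)\le h$, let $\pi_t$ be uniform. Otherwise let $\pi_t(j)=(1-\rho)\mathbb 1\{j=\hat y\}+\rho/K$.
> 3. Pull $A_t\sim\pi_t$ and compute $\Delta_{t,j}$ for $j\in[K]$.
> 4. Let $G_{t,j}=\mathbb 1\{\mu(s,j)\le h\}(e_j-e_{j'})X_t^\top$, where $j'$ has the largest score among classes other than $j$.
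> 5. Update $W_{t+1}=W_t+\eta\sum_j\Delta_{t,j}G_{t,j}$.
>
> With full feedback, use $\rho=0$, $\eta=h$ and $\Delta_{t,j}=\mathbb 1\{Y_t=j\}$.

**Proposition 3.1.** *For $q\ge1$, Algorithm 1 has $\mathrm{Reg}_{\ell_q}(T)\le q^2KB^2$ with full feedback and $\mathrm{Reg}_{\ell_q}(T)\le2qKB\sqrt T$ with bandit feedback.*

### 3.2 The Losses with Sublinear Growth

The next theorem is our main construction. It requires no computational assumption.

**Theorem 3.2.** *For every $q\in(0,1)$, $\varepsilon>0$ and $L\ge1$, there are positive integers $k,m,M$ with $M\ge Lm$, an $M$-wise uniform distribution $Q$ of full support on $\{\pm1\}^k$, and a polynomial $P$ of degree at most $m$ such that*
$$P(-x)=-P(x)\qquad\text{and}\qquad\mathbb E_Q|P-1|^q\le\varepsilon .$$

The range of $q$ is sharp. Oddness and $M$-wise uniformity give $\mathbb E_QP=0$, and hence $\mathbb E_Q|P-1|\ge1$.

The construction starts with a product $p$ of $m$ independent sums of $n$ signs. If we weight the cube by $|p|^\alpha$, each factor is within a constant of zero with probability of order $n^{-(1+\alpha)/2}$. For $\alpha<1$, we can therefore have many such factors with $m\ll n$. These factors let us bias the sign of $p$ without changing any moment of degree up to $n/2$. A sum of independent copies with $\alpha$-stable coefficients then turns this weighted bias into a typical value close to $1$.

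To encode a label $y\in\{\pm1\}$, we draw $x\sim Q$ and use $yx$. Then $P(yx)$ is close to $y$ in $L^q$, while no $M$ coordinates reveal anything about $y$.

**Theorem 3.3.** *Let $K\ge2$, let $\ell$ have growth at most $q\in(0,1)$, and fix $\varepsilon\in(0,1/2)$ and an integer $c\ge1$.*

1. *Under Assumption 2.1, for every efficient learner with full feedback, there are arbitrarily large $d$ and $\varepsilon$-fit distributions on which the learner makes at least $(1/2-\varepsilon)T$ expected mistakes. Here $B=d$, $T=d^c$, the examples are i.i.d., and only two labels occur.*
2. *If $q<1/2$, the same conclusion follows from Assumption 2.2 with any $\beta>1/2+q$.*
3. *Unconditionally, the following holds for arbitrarily large $d$. For every algorithm making at most $d^c$ statistical queries of tolerance $d^{-c}$, there are an $\varepsilon$-fit distribution and valid answers such that, with probability at least $0.99$, its output classifier has error at least $1/2-d^{-c}$.*

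Since $\varepsilon$ is arbitrary, the lower bound persists if the comparator's loss is multiplied by any constant. The obstacle is computational. The loss $\ell_q$ dominates the zero-one loss, so minimizing empirical error over linear classifiers competes with it using polynomially many examples.

In parts 1 and 3, the proof gives labels $Y\in\{\pm1\}$ and a vector $w$ with $\mathbb E|\langle w,X\rangle-Y|^q$ arbitrarily small. A real prediction of the wrong sign costs at least $1$. Thus the same instances rule out constant-factor guarantees for improper linear regression with loss $|\hat y-y|^q$, for every $q<1$.

### 3.3 Three Classes with Bandit Feedback

**Theorem 3.4.** *Let $K\ge3$, let $\ell$ have growth at most $q$ for some finite $q>0$, and suppose Assumption 2.2 holds for some $\beta>1/2$. Fix $\varepsilon>0$ and an integer $c\ge1$. For every efficient learner with bandit feedback, there are arbitrarily large $d$ and $(\varepsilon/\sqrt T)$-fit distributions on which the learner makes at least $\sqrt T/100$ expected mistakes. Here $B=d$, $T=d^{2c}$, and the examples are i.i.d.*

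In the hard distribution, class 1 has probability $1-T^{-1/2}$. A hidden linear score accepts almost all of its examples and rejects most of the others, which receive label 2. The remaining examples receive label 3, whose score is constant, so each has bounded loss. The reduction cannot tell labels 2 and 3 apart, and it does not need to until the learner pulls an arm other than 1 on a rare example. The resulting exploration argument is that of apple tasting (Helmbold et al., 2000).

Combining the three results determines every exponent.

**Corollary 3.5.** *Under Assumption 2.1 and Assumption 2.2 with some $\beta>1/2$, the efficient regret exponent of $\ell_q$ is as follows.*

| Feedback | $0<q<1$ | $q\ge1$ |
|---|---|---|
| Full, $K\ge2$ | $1$ | $0$ |
| Bandit, $K=2$ | $1$ | $0$ |
| Bandit, $K\ge3$ | $1$ | $1/2$ |

## 4. Conclusion

Under the stated assumptions, efficient learners can compete with a power of the hinge loss exactly when that power is convex. Within the convex range, bandit feedback forces regret of order $\sqrt T$ from three classes onward.

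Several questions remain. For $1/2\le q<1$, our bound against general polynomial-time learners needs Assumption 2.1, and we do not know a reduction from LPN. Losses growing like $t/\log t$ are not covered. We also do not determine the optimal dependence on $B$ and $K$, or the bandit rate on exactly separable data with $K$ fixed.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

Fix $U$ with $\|U\|_F\le B$. Write
$$\mu_t=\mu(W_tX_t,Y_t),\qquad\mu_t^U=\mu(UX_t,Y_t),\qquad c_t=\mathbb 1\{\mu_t\le h\},\qquad G_t=G_{t,Y_t}.$$
The update adds $\eta\Delta_{t,Y_t}G_t$. Given the past, $\Delta_{t,Y_t}$ has mean $1$ and second moment $v_t$, where $v_t=1/\pi_t(Y_t)$ with bandit feedback and $v_t=1$ with full feedback. Also,
$$\langle W_t,G_t\rangle=c_t\mu_t,\qquad\langle U,G_t\rangle\ge c_t\mu_t^U,\qquad\|G_t\|_F^2\le2c_t .$$
Expanding $\|W_{t+1}-U\|_F^2$ and summing over $t$ gives
$$0\le B^2+2\eta\,\mathbb E\sum_tc_t(\mu_t-\mu_t^U+\eta v_t).$$
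Convexity gives $(1-u)_+^q\ge1-qu$, so $\ell_q(UX_t,Y_t)\ge c_t(1-q\mu_t^U)$. Therefore
$$\mathbb E\sum_tc_t\bigl(1-q(\mu_t+\eta v_t)\bigr)\le\sum_t\ell_q(UX_t,Y_t)+\frac{qB^2}{2\eta}. \tag{2}$$
We compare each summand on the left with the conditional probability of a mistake.

- If $\mu(s,\hat y)\le h$, then $c_t=1$, $\mu_t\le h$ and $\eta v_t\le h$. The summand is at least $1-1/K$, which is the mistake probability.
- If $\mu(s,\hat y)>h$ and $Y_t\ne\hat y$, then $c_t=1$, $\mu_t<-h$ and $\eta v_t=h$. The summand is at least $1$.
- Otherwise the summand is zero, and the mistake probability is at most $\rho$.

The regret is thus at most $\rho T+qB^2/(2\eta)$. With full feedback this equals $q^2KB^2$. With bandit feedback and $\rho<1$ it equals $2qKB\sqrt T$. If $\rho=1$, the regret is at most $T\le qKB\sqrt T$. ∎

### A.2 Proof of Theorem 3.2

We use two lemmas. In the first, multiplying parity by a low-degree polynomial is a standard way to remove low-order moments (see Špalek, 2008), and the complex product is a variant of a Riesz product. Write $p_\pm=\max\{\pm p,0\}$.

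**Lemma A.1.** *There is $\alpha_0\in(0,1)$ such that the following holds for every $\alpha\in(\alpha_0,1)$, $\delta>0$ and $L\ge1$. On some Boolean cube there are an odd polynomial $p$ of degree $m$ and a full-support $M$-wise uniform distribution $Q_0$, with $M\ge Lm$, such that*
$$\mathbb E_{Q_0}p_-^\alpha<\delta\,\mathbb E_{Q_0}p_+^\alpha .$$

*Proof.* Expectations without a subscript are uniform. Let $D\to\infty$ through integers congruent to $1$ modulo $4$, and set $n=9D$ and $M=5D$.

*Step 1: one block.* For $x\in\{\pm1\}^n$, let $z=\sum_ix_i$, which is an odd integer. Since $n\equiv1\pmod4$, we have $\prod_ix_i=(-1)^{(z-1)/2}$. With $T_D$ the Chebyshev polynomial of degree $D$, define
$$\psi(x)=\Bigl(\prod_ix_i\Bigr)\Bigl(\frac{T_D(z/n)}{z}\Bigr)^4,\qquad u(x)=\operatorname{sgn}(z)\,\psi(x).$$
Because $T_D$ is odd, the fourth power is a polynomial of degree $4(D-1)$. Every monomial in the multilinear expansion of $\psi$ therefore has degree at least $n-4(D-1)>M$. Hence
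$$\mathbb E[\psi f]=0\quad\text{whenever }\deg f\le M. \tag{3}$$
Moreover, $\psi$ is odd and $|\psi|\le z^{-4}\le1$.

*Step 2: a weighted mean.* For fixed odd $j$, we have $\sqrt n\,\mathbb P(z=j)\to\sqrt{2/\pi}$, and this quantity is bounded uniformly in $j$ and $n$. Also,
$$T_D(j/n)=\sin\bigl(D\arcsin(j/n)\bigr)\to\sin(j/9).$$
For $\alpha\in(0,1)$, dominated convergence gives
$$\sqrt n\,\mathbb E\bigl[|z|^\alpha u\bigr]\to2\sqrt{2/\pi}\,F(\alpha),\qquad F(\alpha)=\sum_{j=1,3,5,\dots}(-1)^{(j-1)/2}\sin^4(j/9)\,j^{\alpha-4}.$$
The series defines an analytic function on $\operatorname{Re}\alpha<3$, and it tends to $\sin^4(1/9)\ne0$ as $\alpha\to-\infty$. Its zeros therefore cannot accumulate at $1$. Choose $\alpha_0$ so that $F$ has no zero in $(\alpha_0,1)$, and fix $\alpha$ in this interval.

Let $\widetilde{\mathbb E}f=\mathbb E[|z|^\alpha f]/\mathbb E|z|^\alpha$ and $\bar u=\widetilde{\mathbb E}u$. Since $\mathbb E|z|^\alpha=\Theta(n^{\alpha/2})$ and $u^2\le z^{-8}$,
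$$|\bar u|=\Theta\bigl(n^{-(1+\alpha)/2}\bigr),\qquad\widetilde{\mathbb E}u^2=O(|\bar u|). \tag{4}$$

*Step 3: the distribution.* Let $m$ be the least odd integer above $n^{(3+\alpha)/4}$. Then $M/m\to\infty$ and $m|\bar u|\to\infty$. Set $\kappa=\pi/(2m\bar u)$, so that $|\kappa|\le1$ for large $n$. Define
$$\gamma(x)=\operatorname{sgn}(z)\sqrt{1-\kappa^2\psi(x)^2}+\mathrm i\kappa\psi(x),$$
which is odd and has modulus one. On $m$ disjoint blocks $x^1,\dots,x^m$, let
$$g=\operatorname{Im}\prod_{j=1}^m\gamma(x^j),\qquad p=\prod_{j=1}^mz(x^j).$$
The polynomial $p$ is odd and has degree $m$, and $|g|\le1$.

Consider a monomial $f=\prod_jf_j(x^j)$ of total degree at most $M$, possibly constant. By (3), each $\mathbb E[\gamma f_j]$ is real, so
$$\mathbb E[gf]=\operatorname{Im}\prod_j\mathbb E[\gamma f_j]=0.$$
Thus $1+(1-1/n)g$ is the density, with respect to the uniform law, of an $M$-wise uniform distribution $Q_0$ with full support.

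*Step 4: the bias.* The functions $g|p|^\alpha$ and $\operatorname{sgn}(p)|p|^\alpha$ are odd, so both have uniform mean zero. Using independence of the blocks and $\operatorname{sgn}(z)\gamma=\sqrt{1-\kappa^2u^2}+\mathrm i\kappa u$, we obtain
$$\frac{\mathbb E_{Q_0}[\operatorname{sgn}(p)|p|^\alpha]}{\mathbb E_{Q_0}|p|^\alpha}=\Bigl(1-\frac1n\Bigr)\operatorname{Im}\Bigl[\Bigl(\widetilde{\mathbb E}\sqrt{1-\kappa^2u^2}+\mathrm i\kappa\bar u\Bigr)^m\Bigr]. \tag{5}$$
By (4),
$$0\le1-\widetilde{\mathbb E}\sqrt{1-\kappa^2u^2}\le\kappa^2\,\widetilde{\mathbb E}u^2=O\Bigl(\frac1{m^2|\bar u|}\Bigr)=o(1/m).$$
The base of the power in (5) is therefore $1+\mathrm i\pi/(2m)+o(1/m)$, and its $m$-th power tends to $\mathrm i$. The ratio in (5) tends to $1$, which means that $\mathbb E_{Q_0}p_-^\alpha/\mathbb E_{Q_0}p_+^\alpha\to0$. Any sufficiently large $D$ proves the lemma. ∎

For $\alpha\in(0,1)$, let $Z_\alpha\ge0$ be the positive stable variable with $\mathbb Ee^{-\lambda Z_\alpha}=e^{-\lambda^\alpha}$ for $\lambda\ge0$ (Feller, 1971, Section XIII.6). For independent copies $Z^{(j)}$ and constants $b_j\ge0$, comparing Laplace transforms gives
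$$\sum_jb_jZ^{(j)}\overset{d}{=}\Bigl(\sum_jb_j^\alpha\Bigr)^{1/\alpha}Z_\alpha. \tag{6}$$
This is the one-sided form of the identity behind stable sketches (Indyk, 2006).

**Lemma A.2.** *For fixed $q\in(0,1)$, we have $\mathbb EZ_\alpha^q<\infty$ when $\alpha>q$, and $\mathbb E|Z_\alpha-1|^q\to0$ as $\alpha\uparrow1$.*

*Proof.* For $0<s<\alpha$, take expectations in
$$x^s=\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-\lambda x})\lambda^{-1-s}\,d\lambda$$
to get $\mathbb EZ_\alpha^s=\Gamma(1-s/\alpha)/\Gamma(1-s)$. As $\alpha\uparrow1$, the Laplace transform tends to $e^{-\lambda}$, so $Z_\alpha\to1$ in probability. For a fixed $s\in(q,1)$, the $s$-th moments stay bounded. This gives uniform integrability of $|Z_\alpha-1|^q$. ∎

*Proof of Theorem 3.2.* Choose $\alpha\in(\max\{q,\alpha_0\},1)$ with $\mathbb E|Z_\alpha-1|^q\le\varepsilon/3$. Choose $\delta>0$ with $\delta^{q/\alpha}\mathbb EZ_\alpha^q\le\varepsilon/3$. Take $p$ and $Q_0$ from Lemma A.1, and write $a_\pm=\mathbb E_{Q_0}p_\pm^\alpha$.

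Let $Q=Q_0^{\otimes R}$, which is $M$-wise uniform and has full support. Let $p_j$ denote $p$ applied to the $j$-th factor. With independent stable coefficients, define
$$P=(Ra_+)^{-1/\alpha}\sum_{j=1}^RZ^{(j)}p_j .$$
Condition on the values $p_j$ and apply (6) separately to the positive and negative terms. This gives
$$P\overset d=H_+^{1/\alpha}Z-H_-^{1/\alpha}Z',\qquad H_\pm=\frac1{Ra_+}\sum_{j=1}^R(p_j)_\pm^\alpha,$$
where $Z,Z'$ are independent copies of $Z_\alpha$, independent of the $p_j$.

The variables $H_\pm$ are bounded uniformly in $R$. As $R\to\infty$, they converge almost surely to $1$ and $a_-/a_+<\delta$, respectively. Dominated convergence and the inequality $|a+b|^q\le|a|^q+|b|^q$ yield
$$\limsup_{R\to\infty}\mathbb E|P-1|^q\le\mathbb E|Z_\alpha-1|^q+\delta^{q/\alpha}\mathbb EZ_\alpha^q\le2\varepsilon/3 .$$
Fix $R$ so that this expectation is at most $\varepsilon$. Some deterministic choice of the coefficients then gives $\mathbb E_Q|P-1|^q\le\varepsilon$. For every choice, $P$ is odd and has degree at most $m$. ∎

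### A.3 Two Lemmas for the Reductions

The first lemma transfers bounds from $\ell_q$ to any loss satisfying (1).

**Lemma A.3.** *If $\ell$ satisfies (1), then for all $\lambda\ge1$,*
$$\ell(2\lambda s,y)\le Ce^{-\lambda}+C(2\lambda)^q\ell_q(s,y).$$

*Proof.* Let $\mu=\mu(s,y)$. If $\mu\ge1/2$, the first term suffices. If $0\le\mu<1/2$, the loss is at most $C$ and $2\lambda(1-\mu)\ge1$. If $\mu<0$, use $1+2\lambda|\mu|\le2\lambda(1-\mu)$. ∎

The second lemma builds an encoding from LPN. Fix $\alpha>0$ with $1/2+\alpha<\beta<1$, and set
$$\delta=\tfrac12\bigl(\beta-\tfrac12-\alpha\bigr),\qquad m=\lceil n^{1/2+\alpha+\delta}\rceil .$$
Let $d$ be the least power of two that is at least $n^{6m}$. Every fixed polynomial in $d$ is $2^{o(n^\beta)}$.

A *$b$-packet* consists of $n^{2m}$ groups of $m$ vectors. All the vectors are drawn independently from the LPN law of $a$ conditioned on the bit $b$. For each group $(a^1,\dots,a^m)$, form the tensor $\bigotimes_i(a^i\otimes a^i)$. Concatenate these tensors with one constant coordinate $1$, multiply by $n^{-3m}$, and pad with zeros. The result is a feature vector $X$ in the unit ball of $\mathbb R^d$.

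A test can produce packets by rejection sampling. Allowing $n$ attempts per vector, the total failure probability over $\mathrm{poly}(d)$ packets is $o(1)$ in the null case and for every $S\ne\emptyset$. We absorb this into the $o(1)$ terms below. In the null case, the law of $X$ does not depend on $b$.

Call $S$ *regular* if $|S|$ is a positive multiple of $4$. A uniformly random $S$ is regular with probability $1/4+o(1)$.

**Lemma A.4.** *For large $n$ and every regular $S$, there is a vector $v$ of norm at most $n^{5m}$ such that $V=\langle v,X\rangle$ is nonnegative on all packets and*
$$\mathbb P(V<1\mid b=-1)\le e^{-n},\qquad\mathbb E[V^\alpha\mid b=+1]\le\zeta_n,$$
*where $\zeta_n=\exp(-\Omega(n^\delta))$ does not depend on $S$.*

*Proof.* Let $z(a)=\sum_{i\in S}a_i$. For uniform $a$,
$$\mathbb E[\chi_Se^{\mathrm i\omega z}]=(\mathrm i\sin\omega)^{|S|}=\sin^{|S|}\omega\ge0.$$
For a constant $c_\alpha>0$, we have $|z|^{2\alpha}=c_\alpha\int_0^\infty(1-\cos\omega z)\,\omega^{-1-2\alpha}d\omega$. It follows that
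$$-\mathbb E[\chi_S|z|^{2\alpha}]=c_\alpha\int_0^\infty\sin^{|S|}(\omega)\,\omega^{-1-2\alpha}d\omega=\Omega(n^{-1/2}),$$
because $\sin^{|S|}\omega\ge1/2$ when $|\omega-\pi/2|\le n^{-1/2}$. Also, $1/2\le\mathbb E|z|^{2\alpha}\le n^\alpha$.

Given $b$, the vector $a$ has density $1+b(1-2\tau)\chi_S(a)$. The moments $h_\pm=\mathbb E[|z|^{2\alpha}\mid b=\pm1]$ therefore satisfy
$$h_-\ge\tfrac12,\qquad h_+/h_-\le1-\Omega(n^{-1/2-\alpha}). \tag{7}$$

For one group, let $p=\prod_{i=1}^mz(a^i)^2$. This is an integer in $[0,n^{2m}]$ with $\mathbb E[p^\alpha\mid b=\pm1]=h_\pm^m$. We have
$$p^\alpha\le2\sum_tt^\alpha\,\mathbb 1\{p\ge t\},$$
where $t$ ranges over the powers of two in $[1,n^{2m}]$. For large $n$ there are at most $n/2$ such powers. Hence one of them satisfies
$$t^\alpha\nu\ge h_-^m/n,\qquad\text{where }\nu=\mathbb P(p\ge t\mid b=-1). \tag{8}$$
Set $R=\lceil n/\nu\rceil$. Since $t^\alpha\le n^m$, (7) and (8) give $R\le2n/\nu\le2n^2(2n)^m\le n^{2m}$. We may thus define $V=t^{-1}\sum_{j\le R}p_j$ from the first $R$ groups. Then
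$$\mathbb P(V<1\mid b=-1)\le(1-\nu)^R\le e^{-n}.$$
By subadditivity of $x\mapsto x^\alpha$, (7) and (8),
$$\mathbb E[V^\alpha\mid b=+1]\le Rt^{-\alpha}h_+^m\le2n^2(h_+/h_-)^m\le\exp(-\Omega(n^\delta)).$$
Finally, each $p_j$ is the inner product of its group's tensor with $\mathbf 1_S^{\otimes2m}$. So $v$ has at most $n^{4m}$ nonzero entries, each of magnitude at most $n^{3m}$. ∎

### A.4 Proof of Theorem 3.3

Identify classes 1 and 2 with $y=+1$ and $y=-1$. A real score $f$ gives the vector $s=(f,-f,0,\dots,0)$, whose margin is at least $\min\{yf,2yf\}$. Hence $\ell_q(s,y)\le2^q(1-yf)_+^q$.

Choose $\lambda\ge1$ with $Ce^{-\lambda}\le\varepsilon/2$, and let $\varepsilon'=\varepsilon/(2C(4\lambda)^q)$. By Lemma A.3, a distribution on these two labels is $\varepsilon$-fit whenever some $w$ satisfies
$$\|w\|\le d/(3\lambda),\qquad\mathbb E\bigl(1-Y\langle w,X\rangle\bigr)_+^q\le\varepsilon'. \tag{9}$$

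**The instances for parts 1 and 3.** Apply Theorem 3.2 with accuracy $\varepsilon'$. Take $L=\max\{1,3c/\theta\}$ for part 1 and $L=6c$ for part 3. The resulting $k,m,M,P,Q$ are fixed as $N\to\infty$. Write
$$P(x)=\sum_{|A|\le m}\widehat P(A)\,x_A,\qquad x_A=\prod_{j\in A}x_j.$$

Define a feature map $\Phi(I,\xi)$ with one block for each $A\subseteq[k]$ of size at most $m$. The block is indexed by $[N]^{|A|}$. Its only nonzero entry is $2^{-k}\xi_A$, at the subtuple $I_A$. Then $\|\Phi\|\le1$, and for large $N$ we can pad $\Phi$ to dimension $d=N^{m+1}$.

In block $A$, let $w_\sigma$ have entry $2^k\widehat P(A)\sigma_{j_1}\cdots\sigma_{j_{|A|}}$ at $(j_1,\dots,j_{|A|})$. Then
$$\langle w_\sigma,\Phi(I,\xi)\rangle=P(\xi\circ\sigma_I),\qquad\|w_\sigma\|=O(N^{m/2}).$$
Given a clause, draw an independent uniform sign $Y$ and set $X=\Phi(I,Y\xi)$. In the null case, $Y$ is independent of $X$. In the planted case, oddness of $P$ gives $Y\langle w_\sigma,X\rangle=P(\xi\circ\sigma_I)$, so
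$$\mathbb E|\langle w_\sigma,X\rangle-Y|^q=\mathbb E_Q|P-1|^q\le\varepsilon'.$$
By (9), the planted distribution is $\varepsilon$-fit for every $\sigma$ and all large $N$.

**Part 1.** Suppose that, for all large $d$, an efficient learner makes fewer than $(1/2-\varepsilon)T$ expected mistakes on every $\varepsilon$-fit distribution with two labels. Run it $N$ times, each time on $T=d^c$ fresh examples built from clauses. Accept if the overall fraction of mistakes is at most $1/2-\varepsilon/2$.

In the null case, every prediction is wrong with probability at least $1/2$. In the planted case, the runs are independent given $\sigma$, and each has expected mistake fraction below $1/2-\varepsilon$. Hoeffding's inequality over the $N$ runs shows that the advantage is $1-o(1)$. The test runs in polynomial time and uses
$$N^{1+c(m+1)}\le N^{3cm}\le N^{\theta M}$$
clauses. This contradicts Assumption 2.1.

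**Part 2.** Use the packets of Section A.3 with $\alpha=q$. Draw a uniform sign $Y$ and let $X$ come from a $(-Y)$-packet. For regular $S$, the score $f=2V-1$ is linear in $X$, with weight norm $O(n^{5m})=o(d)$.

If $Y=+1$, then $(1-Yf)_+\le2\cdot\mathbb 1\{V<1\}$. If $Y=-1$, then $(1-Yf)_+=2V$. Lemma A.4 gives
$$\mathbb E(1-Yf)_+^q\le2e^{-n}+2\zeta_n,$$
so (9) holds for large $n$. In the null case, $Y$ is independent of $X$.

If the conclusion fails, apply the test from part 1 with $n$ runs. It accepts with probability $o(1)$ in the null case and $1-o(1)$ for every regular $S$. Its advantage is at least $1/4-o(1)$, and its running time is $2^{o(n^\beta)}$. This contradicts Assumption 2.2.

**Part 3.** After averaging over $Y$, a statistical query is a function $\varphi(I,\xi)\in[-1,1]$. Write $\mathbb E_0$ and $\mathbb E_\sigma$ for expectations over null and planted clauses. The planted density with respect to the null law is
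$$1+\sum_{|A|>M}\mathbb E_Q[x_A]\,\xi_A\prod_{j\in A}\sigma_{I_j}.$$
For a fixed $A$, expand the square of $\mathbb E_0[\varphi\,\xi_A\prod_{j\in A}\sigma_{I_j}]$ using two independent clauses, and average over uniform $\sigma$. Only pairs whose subtuples $I_A$ agree as sets contribute. The average is therefore at most $\binom N{|A|}^{-1}$. For $N\ge2k$, Minkowski's inequality gives
$$\operatorname*{avg}_\sigma\,(\mathbb E_\sigma\varphi-\mathbb E_0\varphi)^2\le4^k\binom N{M+1}^{-1}. \tag{10}$$

Fix the algorithm's randomness and answer each query with its null mean. This determines at most $d^c$ queries and an output classifier, all independent of $\sigma$. Add the classifier's error as one more query. Its null mean is at least $1/2$.

By (10), Markov's inequality and a union bound, the probability over $\sigma$ that any of these means moves by more than $d^{-c}$ is
$$O(d^{3c}N^{-M-1})=O(1/N),$$
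since $M\ge6cm\ge3c(m+1)$. Outside this event, all the answers are valid and the classifier has error at least $1/2-d^{-c}$.

Let the oracle return the null mean whenever it is valid, and the true mean otherwise. Averaging over the algorithm's randomness gives a fixed $\sigma$ for which the error bound holds with probability $1-O(1/N)$. ∎

### A.5 Proof of Theorem 3.4

Choose $\alpha\in(0,\beta-1/2)$ and use the packets of Section A.3. Let $T=d^{2c}$ and $r=T^{-1/2}=2^{-o(n)}$.

**The distribution.** Fix a regular $S$, and take $V$ from Lemma A.4. With probability $1-r$, a round is *common*: it uses a $(-1)$-packet and has label 1. Otherwise it is *rare*: it uses a $(+1)$-packet, and its label is 2 if $V\le1/4$ and 3 if $V>1/4$.

Consider the linear scores
$$s_1=0,\qquad s_2=2-4V,\qquad s_3=\dots=s_K=-1,$$
whose weight matrix has norm $O(n^{5m})$. The margin is at least $1$ on common rounds with $V\ge1$ and on rare rounds with $V\le1/4$. On all other rounds it is at least $-2$. Lemma A.4 and Markov's inequality give
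$$\mathbb E\,\ell_q(s,Y)\le3^q\bigl(e^{-n}+r\,4^\alpha\zeta_n\bigr).$$
Apply Lemma A.3 with $\lambda=n$. The rescaled matrix has norm $O(n^{5m+1})\le d$, and its expected loss is at most
$$Ce^{-n}+C(6n)^q\bigl(e^{-n}+r\,4^\alpha\zeta_n\bigr)=o(r).$$
The distribution is therefore $(\varepsilon/\sqrt T)$-fit for all large $n$.

**The test.** Suppose that, for all large $d$, an efficient learner makes fewer than $\sqrt T/100$ expected mistakes on every $(\varepsilon/\sqrt T)$-fit distribution. Call a round a *probe* if $A_t\ne1$, and call a probe on a rare round a *hit*.

The test draws the type of each round itself and builds the corresponding packet from its samples. On a common round it returns the feedback $\mathbb 1\{A_t=1\}$. On a rare round with $A_t=1$ it returns $0$. It stops at the first hit, so it never needs to know $S$. It accepts exactly when one of the first $J=\lfloor\sqrt T/10\rfloor$ probes is a hit.

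In the null case, the type of a round is independent of its feature vector, the past and the learner's randomness. Each probe is a hit with conditional probability $r$. The test thus accepts with probability at most $rJ+o(1)\le1/10+o(1)$.

For regular $S$, the simulation agrees with a true run up to the first hit. If the test rejects, one of two events occurs in that run.

- The first $J$ probes are on common rounds, which causes $J$ mistakes.
- There is no hit, so every rare round is a mistake.

The number of rare rounds is binomial with mean $\sqrt T$, so it is at least $J$ with probability $1-o(1)$. By Markov's inequality, the rejection probability is at most $\sqrt T/(100J)+o(1)=1/10+o(1)$.

The advantage is therefore at least
$$\frac14\cdot\frac9{10}-\frac1{10}-o(1)=\frac18-o(1).$$
The running time is $\mathrm{poly}(d)=2^{o(n^\beta)}$, which contradicts Assumption 2.2. ∎

### A.6 Proof of Corollary 3.5

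The upper bounds follow from Proposition 3.1 and the trivial bound $T$.

For the lower bounds, suppose an efficient learner has regret at most $(dB)^{c_0}T^a$ on every sequence for all large $d$. Taking expectations over i.i.d. examples from an $\varepsilon$-fit distribution, with $B=d$, shows that it makes at most $\varepsilon T+d^{2c_0}T^a$ expected mistakes.

If $q<1$ and $a<1$, this contradicts Theorem 3.3 with $\varepsilon=1/8$ and $c>2c_0/(1-a)$. With bandit feedback, $K\ge3$ and $a<1/2$, the same calculation contradicts Theorem 3.4 with $\varepsilon=1/200$ and $c>2c_0/(1-2a)$. ∎
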